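\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bref}[1]{\textbf{\ref{#1}}}
\newcommand{\beqref}[1]{\textbf{(\ref{#1})}}

\begin{document}

\title[A barrier for projection methods without extrapolation]{A sharp worst-case barrier for projection methods without extrapolation, and an extrapolated block-iterative method which breaks it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convex feasibility problem asks for a point in the nonempty intersection of $m$ closed and convex subsets of a real Hilbert space. We show that, for $m\geq 3$, extrapolation gives a worst-case acceleration which no choice of weights, strings or ordinary relaxation parameters can give. Suppose that the squared distance to the intersection is at most $\kappa$ times the mean squared distance to the sets, and consider all methods built by compositions and convex combinations from relaxed projections with parameters in $[0,2]$. To reach a relative error $\varepsilon\leq 1/2$, the best of them needs in the worst case $(1+o(1))\frac{m-2}{2m}\kappa\ln(1/\varepsilon)$ parallel rounds as $\kappa\to\infty$, even if it is tuned with full knowledge of the problem. The order $\kappa$ is needed already for three cones in $\R^3$. In contrast, the extrapolated block-iterative method, with explicit parameters from its usual admissible interval, needs $O(\sqrt{\kappa}\ln(1/\varepsilon))$ iterations for affine sets and $O(\kappa^{0.787}\ln(1/\varepsilon))$ iterations for general convex sets. For affine sets it also attains the exact minimax bound on the residual.
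\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}
\subsection{Background:}
Let $C_1,\ldots,C_m$ be closed and convex subsets of a real Hilbert space, with a nonempty intersection $F$. The convex feasibility problem is to find a point of $F$, and projection methods do so by using the orthogonal projections $P_i$ onto the individual sets \cite{BB}. Many of these methods are assembled from relaxed projections $\Id+\lambda(P_i-\Id)$, $\lambda\in[0,2]$, by two operations only: composition and convex combination. This is the case for block-iterative projections with dynamic weights \cite{AC}, for string averaging and its modular form \cite{CEH,RZ}, and for the cyclic and string-averaged Douglas--Rachford schemes \cite{BT,CM}. We call such schemes \emph{methods without extrapolation}.

Extrapolated methods, which go back to Merzlyakov \cite{Merz} and Pierra \cite{Pierra}, allow the relaxation parameter of a simultaneous step to exceed $2$, up to a computable bound which preserves Fej\'er monotonicity. Their numerical performance can be very good \cite{CCCDH,Combettes}. Censor, Reem and Zaknoon \cite{CRZ} proved convergence theorems for an extrapolated block-iterative method with dynamic weights, and left open whether it has a computational advantage over other methods. They pointed out that the many user-chosen parameters make a comparison difficult. This suggests the question studied here: \emph{is there a speed which extrapolation attains, and which no tuning of a method without extrapolation attains?}

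Let $\kappa$ be the condition number of the problem (Definition \bref{def:regular} below). The iteration bounds which follow from the linear rates for extrapolated methods in \cite{BKRZ} are at best proportional to $\kappa$, as are the classical bounds. For the closely related circumcentered-reflection method, the bounds in \cite{ABBIS,BelloCruz} improve the constant but not this order. Larger gains over particular unextrapolated iterations are known under additional smoothness and growth assumptions \cite{ABBIS,DDJ}.

For two sets, extrapolation is not needed for acceleration. Well-chosen parameters in $(0,2)$ give the order $\sqrt{\kappa}$ for two subspaces \cite{FG}, and averaged alternating reflections have an accelerated residual bound for any two intersecting convex sets (see \cite{DY} and Remark \bref{rem:two} below). One might therefore expect that a clever arrangement of strings, weights and reflections would do the same for more sets. We show that this fails as soon as $m=3$.

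\subsection{Contribution:}
Our first result is a barrier for all methods without extrapolation. For $m\geq3$ and $\varepsilon\leq1/2$, the number of parallel rounds which the best of them needs, in the worst case, to multiply the distance to $F$ by at most $\varepsilon$ is
\[
\Big(\frac{m-2}{2m}\,\kappa+O(\kappa^{3/4})\Big)\ln\frac1\varepsilon\qquad(\kappa\to\infty);
\]
see Theorem \bref{thm:barrier}. The lower bound holds for linear subspaces. It allows unlimited memory, any number of projections in a round, and parameters chosen in hindsight. Thus all this freedom is worth, asymptotically, only a factor $m/(m-2)\leq3$ over simultaneous projections with a constant relaxation parameter (Remark \bref{rem:factor}). With a smaller constant, the lower bound holds for three circular cones in $\R^3$.

Our second result is that the method of \cite{CRZ}, applied to orthogonal projections and with its admissible interval unchanged, breaks the barrier (Theorem \bref{thm:fast}). With equal weights and explicit relaxation parameters, which do not require knowledge of $\kappa$, the order $\kappa$ drops to $\sqrt\kappa$ for affine sets and to $\kappa^{0.787}$ for arbitrary closed and convex sets. There is a similar gap without any regularity assumption (Theorem \bref{thm:residual}). For $m\geq 3$ affine sets and initial distance $1$, the optimal worst-case residual after $n$ rounds is of order $1/\sqrt n$ without extrapolation, and is exactly $1/(2n+1)$ with it.

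The main lower bound adapts a representation of free groups due to Haagerup \cite{Haagerup} and to Pytlik and Szwarc \cite{PS}. The fast relaxation rules start from the Chebyshev steps of Young \cite{Young} and from the silver steps of Altschuler and Parrilo \cite{AP}. The rates of these steps for unrestricted gradient descent are known, but the steps can violate the admissible interval. What we add to them is a proof that they can be truncated to this interval with no loss in the bounds.

\subsection{Paper layout:}
Section \bref{sec:Prelim} fixes the notation and defines the classes of methods. Section \bref{sec:Without} treats methods without extrapolation, and Section \bref{sec:With} treats extrapolated steps. The algorithm and the main theorems appear in Section \bref{sec:Theorems}, and Section \bref{sec:Conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:Prelim}
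Throughout, $X$ is a real Hilbert space, $m\geq2$ and $I:=\{1,\ldots,m\}$. A \emph{problem} is a family $\{C_i\}_{i\in I}$ of closed and convex subsets of $X$ with $F:=\cap_{i\in I}C_i\neq\emptyset$. It is \emph{affine} if every $C_i$ is an affine subspace. The reflection $R_i:=2P_i-\Id$ is nonexpansive. The \emph{error} and the \emph{residual} of $x\in X$ are, respectively,
\[
d(x):=\operatorname{dist}(x,F),\qquad \rho(x):=\Big(\frac1m\sum_{i\in I}\|x-P_i(x)\|^2\Big)^{1/2}\leq d(x).
\]

\begin{defin}\label{def:regular}
Let $\kappa\geq1$. A problem is \texttt{$\kappa$-regular} if $d(x)^2\leq\kappa\rho(x)^2$ for all $x\in X$.
\end{defin}

This is a quantitative form of linear regularity \cite{BB}. Given weights $w(i)\geq0$ with sum $1$, let $T_w:=\sum_{i\in I}w(i)P_i$ and
\[
L(x,w):=\frac{\sum_{i\in I}w(i)\|P_i(x)-x\|^2}{\|T_w(x)-x\|^2}\geq1,
\]
with $L(x,w):=1$ if $T_w(x)=x$. For orthogonal projections, the extrapolated block-iterative method \cite[Algorithm 4.1]{CRZ} reads
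\begin{equation}\label{eq:EBIP}
x^{k+1}=x^k+\lambda_k\big(T_{w_k}(x^k)-x^k\big),\qquad \tau_1\leq\lambda_k\leq(2-\tau_2)L(x^k,w_k),
\end{equation}
where $\tau_1,\tau_2\in(0,1]$ are fixed. By \cite[Proposition 3.8]{CRZ}, for all $z\in F$,
\begin{equation}\label{eq:Fejer}
\|x^{k+1}-z\|^2\leq\|x^k-z\|^2-\tau_1\tau_2\sum_{i\in I}w_k(i)\|P_i(x^k)-x^k\|^2 .
\end{equation}
In particular, $d(x^k)$ is nonincreasing.

For the equal weights $w(i)=1/m$ we write $T$ and $L(x)$, and we put $g(x):=x-T(x)$. We have
\begin{equation}\label{eq:plain}
d(T(x))^2\leq d(x)^2-\rho(x)^2,\qquad \rho(T(x))\leq\rho(x).
\end{equation}
The first inequality follows from \beqref{eq:Fejer}. The second holds because $T(x)$ minimizes $y\mapsto\sum_i\|y-P_i(x)\|^2$. By the first one, $g(x)=0$ only if $x\in F$. Hence $L(x)\|g(x)\|^2=\rho(x)^2$ for every $x\in X$.

\begin{defin}\label{def:reach}
For $x\in X$ let $K_0(x):=\{x\}$ and
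\[
K_{n+1}(x):=\operatorname{conv}\Big(K_n(x)\cup\bigcup_{i\in I}R_i(K_n(x))\Big).
\]
The points of $K_n(x)$ are said to be \texttt{reachable in $n$ rounds without extrapolation}. The sets $E_n(x)$ are defined in the same way, with the affine hull in place of the convex hull.
\end{defin}

By induction, $y\in K_k(x)$ implies that $K_n(y)\subseteq K_{k+n}(x)$.

\begin{rem}\label{rem:model}
Since
\[
\Id+\lambda(T_w-\Id)=\Big(1-\frac\lambda2\Big)\Id+\frac\lambda2\sum_{i\in I}w(i)R_i,
\]
a block-iterative step with any weights and any $\lambda\in[0,2]$ takes one round. A string-averaging step with strings of length at most $\ell$ takes at most $\ell$ rounds, and a Douglas--Rachford step $\frac12(\Id+R_iR_j)$ takes two. Averaging with earlier points, including anchoring at $x^0$, is free. Definition \bref{def:reach} does not say how the parameters are selected, so a lower bound on $K_n(x^0)$ covers cyclic, greedy and random choices alike.

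The iterate $x^n$ of \beqref{eq:EBIP} belongs to $E_n(x^0)$, but not necessarily to $K_n(x^0)$. The same is true of momentum methods, which also use negative coefficients.
\end{rem}

Finally, we use Pierra's product space $X^m$ \cite{Pierra}, with the norm $|||\mathbf z|||^2:=\frac1m\sum_i\|z_i\|^2$. We put $\mathbf J(x):=(x,\ldots,x)$, $\mathbf D:=\mathbf J(X)$ and $\mathbf R(\mathbf z):=(R_i(z_i))_{i\in I}$. Note that $\rho(x)$ is the distance from $\mathbf J(x)$ to $\mathbf C:=C_1\times\cdots\times C_m$.

\section{Results related to methods without extrapolation}\label{sec:Without}
We begin with the main construction. It is a system of linear equations whose unknowns sit at the vertices of a tree. Each reflection moves a small part of the value at the root into the tree, and later reflections cannot bring it back except by undoing earlier ones.

\begin{prop}\label{prop:tree}
Let $m\geq3$, $q:=m-1$, $r\in(1/q,1)$ and $h\in\N\cup\{\infty\}$. There are closed linear subspaces $C_1,\ldots,C_m$ of a Hilbert space $X$, which is finite-dimensional if $h<\infty$, and a unit vector $x^0\in X$, such that:
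\begin{enumerate}[(i)]
\item $F=\{0\}$, and $\rho(x)^2\geq\Phi(r)\|x\|^2$ for all $x\in X$, where
\[
\Phi(r):=\frac{m-qr-1/r}{2m}=\frac{(1-r)(qr-1)}{2mr}>0;
\]
\item $\|x\|\geq r^n$ for every integer $0\leq n\leq h$ and every $x\in K_n(x^0)$.
\end{enumerate}
\end{prop}

\begin{proof}
Call a finite word over $I$ \emph{reduced} if no two adjacent letters are equal. Let $V$ be the set of reduced words of length at most $h$, including the empty word $o$. Let $X:=\ell^2(V)$, with the standard basis $\{\delta_u\}_{u\in V}$. Put $x^0:=\delta_o$ and $b:=\sqrt{1-r^2}$. For $i\in I$ define a linear operator $R_i$ as follows. First,
\[
R_i\delta_o:=r\delta_o+b\delta_i,\qquad R_i\delta_i:=b\delta_o-r\delta_i .
\]
Next, let $u\in V\setminus\{o\}$ be a word whose last letter is not $i$. If the length of $u$ is less than $h$, then $R_i$ interchanges $\delta_u$ and $\delta_{ui}$. Otherwise $R_i\delta_u:=-\delta_u$. Each basis vector occurs in exactly one of these cases, and so $R_i$ is a self-adjoint involution. It is therefore the reflection in the subspace $C_i:=\operatorname{Fix}(R_i)$, and
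\begin{equation}\label{eq:dist-refl}
\|x-P_i(x)\|^2=\tfrac12\big(\|x\|^2-\langle R_ix,x\rangle\big).
\end{equation}

\textbf{Proof of Part (i):} After dropping the nonpositive terms which come from the case $R_i\delta_u=-\delta_u$, we obtain
\[
\sum_{i\in I}\langle R_ix,x\rangle\leq\sum_{i\in I}\big(rx_o^2+2bx_ox_i-rx_i^2\big)+\sum_{u\neq o}\ \sum_{i:\,ui\in V}2x_ux_{ui}.
\]
We estimate the mixed terms by
\[
2bx_ox_i\leq\frac{b^2}{mr}x_o^2+mr\,x_i^2,\qquad 2x_ux_{ui}\leq\frac1{qr}x_u^2+qr\,x_{ui}^2 .
\]
The total coefficient of $x_o^2$ is then $mr+b^2/r=qr+1/r$. A word $u\neq o$ has at most $q$ extensions $ui\in V$, and together they contribute at most $1/r$ to the coefficient of $x_u^2$. The remaining contribution is $mr-r=qr$ if $u$ has length one, and $qr$ if it is longer. Thus $\sum_i\langle R_ix,x\rangle\leq(qr+1/r)\|x\|^2$. Now \beqref{eq:dist-refl} gives $\rho(x)^2\geq\Phi(r)\|x\|^2$, and hence $F=\{0\}$.

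\textbf{Proof of Part (ii):} For every reduced word $i_1\cdots i_k$ with $k\leq h$,
\begin{equation}\label{eq:word}
R_{i_k}\cdots R_{i_1}\delta_o=r^k\delta_o+b\sum_{j=1}^kr^{j-1}\delta_{i_j\cdots i_k}.
\end{equation}
This follows by induction on $k$: if $k<h$ and $i_{k+1}\neq i_k$, then $R_{i_{k+1}}$ appends the letter $i_{k+1}$ to each word in the sum, and maps $\delta_o$ to $r\delta_o+b\delta_{i_{k+1}}$. Since the $R_i$ are linear and $R_i^2=\Id$, the set $K_n(\delta_o)$ is the convex hull of the vectors \beqref{eq:word} with $0\leq k\leq n$. Hence $\|x\|\geq\langle x,\delta_o\rangle\geq r^n$ on this set.
\end{proof}

\begin{rem}
By \beqref{eq:word}, we have $\langle R_{i_k}\cdots R_{i_1}\delta_o,\delta_o\rangle=r^k$. This is Haagerup's positive definite function \cite{Haagerup}, here on the free product of $m$ groups of order two, and for $h=\infty$ the operators $R_i$ realize it in the manner of \cite{PS}. For $m=2$ the tree is a line and the interval $(1/q,1)$ is empty. A different obstruction which separates two operators from three, concerning the existence of resolvent splittings, was found by Ryu \cite{Ryu}.
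\end{rem}

The dimension in Proposition \bref{prop:tree} grows exponentially with $h$. For curved sets, three dimensions suffice for all $n$ at once.

\begin{prop}\label{prop:cones}
For every $\kappa\geq336$ there are three circular cones in $\R^3$ which form a $\kappa$-regular problem with $F=\{0\}$, and a unit vector $x^0$, such that $\|x\|\geq(1-168/\kappa)^{n/2}$ for all $n\geq0$ and all $x\in K_n(x^0)$.
\end{prop}

\begin{proof}
Define $0<\alpha<\beta\leq\pi/4$ by $\sin^2\beta=168/\kappa$ and $\sin\alpha=\frac{\sqrt3}2\sin\beta$. Let $x^0:=(0,0,1)$, and let $v_1,v_2,v_3$ be unit vectors which are orthogonal to $x^0$ and have sum zero. Put
\[
c_i:=(\cos\beta)x^0+(\sin\beta)v_i,\qquad C_i:=\{x\in\R^3\mid\langle x,c_i\rangle\geq\|x\|\cos\alpha\}.
\]
For $i\neq j$ we have $\|c_i-c_j\|=2\sin\alpha$, so the angle between $c_i$ and $c_j$ is $2\alpha$.

Let $\|x\|=1$. The mean of the numbers $\langle x,c_i\rangle$ is $\langle x,x^0\rangle\cos\beta\leq\cos\beta$, so $x$ makes an angle of at least $\beta$ with some $c_i$. For this $i$,
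\[
\|x-P_i(x)\|\geq\sin(\beta-\alpha)\geq\sin\beta-\sin\alpha=\big(1-\tfrac{\sqrt3}2\big)\sin\beta .
\]
Since $3(1-\sqrt3/2)^{-2}<168$, we get $\rho(x)^2\geq1/\kappa$. By homogeneity, $F=\{0\}$ and the problem is $\kappa$-regular.

Let $Q$ be the convex cone generated by $c_1,c_2,c_3$. Circular cones with an acute half-angle are convex. Hence each nonzero $x\in Q$ makes an angle of at most $\beta$ with $x^0$, and an angle $\psi\leq2\alpha$ with any given $c_i$. If $\psi\leq\alpha$, then $R_i(x)=x$. If $\psi>\alpha$, then $R_i(x)$ is the mirror image of $x$, in the plane spanned by $x$ and $c_i$, with respect to the boundary ray of $C_i$ which lies between them. This image has the same norm as $x$, and its angle from $c_i$, measured toward $x$, is $2\alpha-\psi\in[0,\psi]$. So it is a nonnegative combination of $x$ and $c_i$. In both cases $R_i(x)\in Q$, and therefore
\[
\langle R_i(x),x^0\rangle\geq\|R_i(x)\|\cos\beta=\|x\|\cos\beta\geq\langle x,x^0\rangle\cos\beta .
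\]
By induction, $K_n(x^0)$ is contained in the convex set $\{x\in Q\mid\langle x,x^0\rangle\geq\cos^n\beta\}$.
\end{proof}

Next we construct a method which asymptotically matches Proposition \bref{prop:tree} on every problem. It keeps $m$ points, and never applies a reflection directly to that reflection's own output. The same device speeds up random walks on regular graphs \cite{ABLS}.

\begin{lem}\label{lem:NB}
Let $x\in X$, $s\in\N$ and $\gamma:=(m-2)/m$. Define $\mathbf z^0:=\mathbf J(x)$ and
\begin{equation}\label{eq:NB}
z_i^{k+1}:=\frac1{m-1}\sum_{j\neq i}R_j(z_j^k),\qquad i\in I .
\end{equation}
Put $y^k:=\frac1m\sum_iz_i^k$ and $\bar y:=\frac1{2s}\sum_{k=0}^{s-1}(y^k+y^{k+1})$. Then $y^s,\bar y\in K_s(x)$, and there is $\Delta\geq0$ such that
\[
d(y^s)^2\leq d(x)^2-\Delta,\qquad\rho(\bar y)^2\leq\frac{1+\gamma s}{4s^2}\,\Delta,\qquad\|\bar y-x\|\leq s\rho(x).
\]
\end{lem}

\begin{proof}
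By induction $z_i^k\in K_k(x)$, which gives the first assertion. Let $q:=m-1$. Then $\mathbf z^{k+1}=\mathbf M\mathbf R(\mathbf z^k)$, where the linear operator $\mathbf M$ is the identity on $\mathbf D$ and is multiplication by $-1/q$ on $\mathbf D^\perp$. Writing $\mathbf z^k=\mathbf J(y^k)+\bz^k$ with $\bz^k\in\mathbf D^\perp$, we have $\bz^0=0$ and
\begin{equation}\label{eq:Rz}
\mathbf R(\mathbf z^k)=\mathbf J(y^{k+1})-q\bz^{k+1}.
\end{equation}
Let $c$ be the projection of $x$ onto $F$. Since $\mathbf R$ is nonexpansive and fixes $\mathbf J(c)$,
\[
\|y^{k+1}-c\|^2+q^2|||\bz^{k+1}|||^2\leq\|y^k-c\|^2+|||\bz^k|||^2 .
\]
Summation gives the first inequality, with
\[
\Delta:=|||\bz^s|||^2+(q^2-1)\sum_{k=1}^s|||\bz^k|||^2 .
\]

The points $\frac12(\mathbf z^k+\mathbf R(\mathbf z^k))$, $0\leq k<s$, belong to the convex set $\mathbf C$. By \beqref{eq:Rz}, their mean is
\[
\mathbf J(\bar y)-\frac1{2s}\Big(\bz^s+(q-1)\sum_{k=1}^s\bz^k\Big).
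\]
Since $(q-1)^2=\gamma(q^2-1)$, the Cauchy--Schwarz inequality bounds the squared norm of the expression in parentheses by $(1+\gamma s)\Delta$. This proves the second inequality.

Finally, $\mathbf M$ and $\mathbf R$ are nonexpansive and $\mathbf M\mathbf z^0=\mathbf z^0$, so
\[
\|y^{k+1}-y^k\|\leq|||\mathbf z^{k+1}-\mathbf z^k|||\leq|||\mathbf R(\mathbf z^0)-\mathbf z^0|||=2\rho(x).
\]
Hence $\|y^k-x\|\leq2k\rho(x)$, and the third inequality follows by averaging.
\end{proof}

\begin{cor}\label{cor:NB}
Suppose that the problem is $\kappa$-regular. Let $v\in X$ and $s\in\N$, and let $y^s$ be as in Lemma \bref{lem:NB} with $x:=T(v)$. Then $y^s\in K_{s+1}(v)$ and
\[
d(y^s)\leq\exp\Big(-\frac1{2(1+B)}\Big)d(v),\qquad\text{where }B:=s^2+\frac{\kappa(1+\gamma s)}{4s^2}.
\]
\end{cor}

\begin{proof}
We have $x\in K_1(v)$, and so $y^s\in K_{s+1}(v)$. By Lemma \bref{lem:NB} and the Cauchy--Schwarz inequality,
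\[
d(y^s)\leq d(x)\leq\|x-\bar y\|+\sqrt\kappa\,\rho(\bar y)\leq\sqrt{B\big(\rho(x)^2+\Delta\big)} .
\]
By the same lemma and \beqref{eq:plain}, $\rho(x)^2+\Delta\leq d(v)^2-d(y^s)^2$. Therefore $d(y^s)^2\leq\big(1-\frac1{1+B}\big)d(v)^2$.
\end{proof}

\begin{rem}\label{rem:two}
If $m=2$, then $\gamma=0$, and Lemma \bref{lem:NB} gives the accelerated bound $\rho(\bar y)\leq d(x)/(2s)$ without extrapolation. This is essentially the ergodic estimate for the Peaceman--Rachford method \cite{DY}. In general $\mathbf M$ is the projection onto $\mathbf D$ relaxed by $m/(m-1)$, the largest parameter for which all its coefficients are nonnegative. It is a reflection only when $m=2$.
\end{rem}

\section{Results related to extrapolated steps}\label{sec:With}
A \emph{step with parameter $\lambda$} replaces the current point $y$ by $y-\lambda g(y)$. Let $\sigma:=1+\sqrt2$. The silver lists \cite{AP} are defined by letting $S_0$ be empty and
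\[
S_{j+1}:=\big(S_j,\ 1+\sigma^{j-1},\ S_j\big).
\]
Thus $S_j$ has $2^j-1$ entries.

\begin{defin}\label{def:cycles}
\begin{enumerate}[(i)]
\item Let $n\in\N$ and $t_j:=\sin^2\frac{j\pi}{2n+1}$. The \texttt{Chebyshev cycle of order $n$} does the following for $j=n,n-1,\ldots,1$. If $1/t_j\leq\frac32L(y)$ at the current point $y$, it makes a step with parameter $1/t_j$. Otherwise it makes a step with parameter $L(y)$ and ends.
\item Let $n=2^j$. The \texttt{silver cycle of order $n$} runs through the entries $a$ of $S_j$, and for each of them makes a step with parameter $\min\{a,L(y)\}$ from the current point $y$.
\end{enumerate}
\end{defin}

All these parameters lie in $[1,\frac32L(y)]$. Hence a cycle of order $n$ consists of at most $n$ iterations of \beqref{eq:EBIP}, with equal weights, $\tau_1=1$ and $\tau_2=1/2$.

The next proof shows that when a Chebyshev step is inadmissible, a single step with parameter $L(y)$ is at least as good as all the remaining Chebyshev steps together.

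\begin{prop}\label{prop:Cheb}
If the problem is affine and the Chebyshev cycle of order $n$ leads from $x$ to $x'$, then $\rho(x')\leq d(x)/(2n+1)$.
\end{prop}

\begin{proof}
Move the origin to the projection of $x$ onto $F$, so that $\|x\|=d(x)$. Then $g(y)=Ay$ and $\rho(y)^2=\langle Ay,y\rangle$, where $A:=\Id-T$ is linear and self-adjoint, with spectrum in $[0,1]$. Let $\mu$ be the spectral measure of $A$ at $x$; its mass is $d(x)^2$. The polynomial $\Pi(t):=\prod_{l=1}^n(1-t/t_l)$ satisfies
\begin{equation}\label{eq:Pi}
\Pi(\sin^2\theta)=\frac{\sin((2n+1)\theta)}{(2n+1)\sin\theta},
\end{equation}
since both sides are polynomials of degree $n$ in $\sin^2\theta$ with the same zeros and the same value at $0$. Consequently,
\begin{equation}\label{eq:full}
\int t\,\Pi(t)^2\,d\mu(t)\leq\frac{d(x)^2}{(2n+1)^2}.
\end{equation}
If all the parameters $1/t_j$ are used, then $x'=\Pi(A)x$ and \beqref{eq:full} is the assertion.

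Otherwise, let the test fail at the index $j$ and the point $y$. Write $\Pi=\Pi_1\Pi_2$, where $\Pi_1$ contains the factors with $l>j$. Then $y=\Pi_1(A)x$. We may assume that $y\notin F$, since otherwise $x'=y\in F$. Put $L:=L(y)$, $u:=t/t_j$ and $d\nu:=t\,\Pi_1(t)^2d\mu$. The measure $\nu$ has mass $\rho(y)^2$ and first moment $\|Ay\|^2$, so its mean is $1/L$. The mean minimizes the quadratic deviation, and $Lt_j<2/3$. Hence
\begin{equation}\label{eq:variance}
\rho(x')^2=L^2\int\Big(t-\frac1L\Big)^2d\nu\leq L^2\int(t-t_j)^2d\nu\leq\frac49\int(u-1)^2d\nu .
\end{equation}
The inequality $Lt_j<2/3$ also shows that $\int(u-\frac32)\,d\nu\geq0$. Moreover,
\[
(u-1)^2+\big(u-\tfrac32\big)\leq\tfrac32\max\{u-1,0\}^2\qquad(u\geq0).
\]
Indeed, the left-hand side is negative on $[0,1]$, and for $u\geq1$ the difference of the two sides is $\frac12(u-2)^2$. Together with \beqref{eq:variance}, this gives
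\begin{equation}\label{eq:positive}
\rho(x')^2\leq\int\max\{u-1,0\}^2\,d\nu .
\end{equation}

Let $\phi:=\pi/(2n+1)$. Using $t_j-t_l=\sin((j+l)\phi)\sin((j-l)\phi)$, and reversing the order of the factors in the denominator, we obtain
\[
\prod_{l=1}^{j-1}\Big(\frac{t_j}{t_l}-1\Big)=\prod_{l=1}^{j-1}\frac{\sin((j+l)\phi)}{\sin((j-l)\phi)}\geq1 .
\]
The last inequality holds because each numerator exceeds its denominator by $2\cos(j\phi)\sin(l\phi)>0$. Thus, for $t\geq t_j$, we have $|\Pi_2(t)|=(u-1)\prod_{l<j}(t/t_l-1)\geq u-1$. So \beqref{eq:positive} yields $\rho(x')^2\leq\int\Pi_2^2\,d\nu=\int t\,\Pi^2d\mu$, and \beqref{eq:full} completes the proof.
\end{proof}

For polynomials in a single operator, the optimality of the constant $1/(2n+1)$ is classical; see \cite{Nem}. We check that separate access to the $m$ projections, and in particular the use of dynamic weights, does not improve it.

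\begin{prop}\label{prop:optimal}
For all $m\geq2$ and $n\in\N$ there are $m$ linear subspaces of $\R^{3(n+1)}$ and a unit vector $x^0$ such that $\rho(x)\geq1/(2n+1)$ for all $x\in E_n(x^0)$.
\end{prop}

\begin{proof}
Let $s_l:=\sin^2\frac{(2l+1)\pi}{2(2n+1)}$, $0\leq l\leq n$. By Lagrange interpolation, every polynomial $U$ of degree at most $n$ satisfies $U(0)=\sum_lc_lU(s_l)$, where $c_l:=\prod_{k\neq l}s_k/(s_k-s_l)$ has the sign $(-1)^l$. Taking $U=\Pi$ and using \beqref{eq:Pi}, we see that the numbers $\omega_l:=|c_l|/((2n+1)\sqrt{s_l})$ have sum $1$. If $U(0)=1$, then
\begin{equation}\label{eq:dual}
\frac1{2n+1}\leq\sum_l\omega_l\sqrt{s_l}\,|U(s_l)|\leq\Big(\sum_l\omega_ls_lU(s_l)^2\Big)^{1/2}.
\end{equation}

Choose unit vectors $e,v_1,\ldots,v_m\in\R^3$ with $v_i\perp e$ and $\sum_iv_i=0$. Put $a_{il}:=\sqrt{s_l}\,e+\sqrt{1-s_l}\,v_i$, and define
\[
C_i:=\big\{(x_l)_{l=0}^n\in(\R^3)^{n+1}\mid\langle x_l,a_{il}\rangle=0\text{ for all }l\big\},\qquad x^0:=(\sqrt{\omega_l}\,e)_{l=0}^n .
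\]
We claim that each $x\in E_k(x^0)$ has the form
\[
x_l=\sqrt{\omega_l}\Big(e+\sqrt{s_l}\sum_{i\in I}H_i(s_l)a_{il}\Big),\qquad0\leq l\leq n,
\]
with polynomials $H_i$ of degree less than $k$ (zero if $k=0$). Affine combinations preserve this form. The reflection $R_j$ subtracts $2\langle x_l,a_{jl}\rangle a_{jl}$ from $x_l$. Since $\langle e,a_{jl}\rangle=\sqrt{s_l}$ and $\langle a_{il},a_{jl}\rangle$ is an affine function of $s_l$, it preserves the form and raises the bound on the degree by one. This proves the claim.

For $k=n$ we get $\langle x_l,e\rangle=\sqrt{\omega_l}\,U(s_l)$, where $U(s):=1+s\sum_iH_i(s)$ has degree at most $n$. Since $\frac1m\sum_ia_{il}=\sqrt{s_l}\,e$, the convexity of the square gives
\[
\rho(x)^2=\sum_l\frac1m\sum_{i\in I}\langle x_l,a_{il}\rangle^2\geq\sum_l\omega_ls_lU(s_l)^2,
\]
and \beqref{eq:dual} applies.
\end{proof}

We turn to general convex sets. Put $\varphi(x):=\frac12\big(\rho(x)^2-\|g(x)\|^2\big)\geq0$. Part (ii) of the next lemma says that a truncated step obeys the estimate of the untruncated one, with respect to all the reference points $T(v)$ and not only the feasible ones. Truncated steps of a similar kind are used in stochastic optimization \cite{AD}.

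\begin{lem}\label{lem:cap}
Let $y,v\in X$. Then:
\begin{enumerate}[(i)]
\item $\varphi(y)-\varphi(v)\leq\langle g(y),T(y)-T(v)\rangle$.
\item If $u\geq0$ and $y':=y-\min\{1+u,L(y)\}g(y)$, then
\[
\|y'-T(v)\|^2\leq\|T(y)-T(v)\|^2-2u\big(\varphi(y)-\varphi(v)\big)+u^2\|g(y)\|^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $a_i:=y-P_i(y)$ and $b_i:=v-P_i(v)$. The inequality $\langle a_i,P_i(v)-P_i(y)\rangle\leq0$ is equivalent to $2\langle a_i,v-y\rangle\leq\|b_i\|^2-\|a_i\|^2-\|b_i-a_i\|^2$. Averaging over $i$ and using the convexity of the squared norm, we get
\[
2\langle g(y),v-y\rangle\leq\rho(v)^2-\rho(y)^2-\|g(v)-g(y)\|^2,
\]
which is a rearrangement of Part (i).

For Part (ii), write $y'=T(y)-u'g(y)$ with $u':=\min\{u,L(y)-1\}\geq0$. By Part (i),
\[
\|y'-T(v)\|^2\leq\|T(y)-T(v)\|^2+\chi(u'),
\]
where $\chi(a):=a^2\|g(y)\|^2-2a(\varphi(y)-\varphi(v))$. If $u'=u$, we are done. If $u'<u$, then $u'\|g(y)\|^2=2\varphi(y)\geq\varphi(y)-\varphi(v)$. So $\chi$ is nondecreasing on $[u',\infty)$, and $\chi(u')\leq\chi(u)$.
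\end{proof}

The induction below is the known analysis of the silver steps \cite{AP,GSW}, in a form close to \cite[Appendix A]{Div}. It is arranged so that the steps enter only through Lemma \bref{lem:cap}(ii).

\begin{prop}\label{prop:silver}
For every problem, if the silver cycle of order $2^j$ leads from $x$ to $x'$, then $\rho(x')^2\leq\sigma^{-j}d(x)^2$.
\end{prop}

\begin{proof}
We show by induction on $j$ that, with $M:=\sigma^j$ and for all $x,v\in X$,
\begin{equation}\label{eq:invariant}
\|T(x')-T(v)\|^2+2M\big(\varphi(x')-\varphi(v)\big)+M^2\|g(x')\|^2\leq\|x-T(v)\|^2 .
\end{equation}
For $j=0$ we have $x'=x=T(x)+g(x)$, and \beqref{eq:invariant} follows from Lemma \bref{lem:cap}(i).

The cycle of order $2^{j+1}$ consists of a cycle of order $2^j$ from $x$ to a point $y_1$, a step as in Lemma \bref{lem:cap}(ii) with $u:=M/\sigma$, and a second cycle of order $2^j$ which ends at a point $y_2$. Write $\varphi_l:=\varphi(y_l)$ and $G_l:=\|g(y_l)\|^2$. The lemma and the induction hypothesis for the second cycle give
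\begin{multline}\label{eq:second}
\|T(y_2)-T(v)\|^2+2M\big(\varphi_2-\varphi(v)\big)+2u\big(\varphi_1-\varphi(v)\big)+M^2G_2-u^2G_1\\
\leq\|T(y_1)-T(v)\|^2 .
\end{multline}
Adding the cases $v=y_1$ and $v=y_2$ of \beqref{eq:second}, we obtain
\begin{equation}\label{eq:drop}
M^2G_2-u^2G_1\leq(M-u)(\varphi_1-\varphi_2).
\end{equation}
Adding \beqref{eq:second} to the induction hypothesis for the first cycle, and using $2M+u=\sigma M$, we obtain
\[
\|T(y_2)-T(v)\|^2+2\sigma M\big(\varphi_2-\varphi(v)\big)+W\leq\|x-T(v)\|^2,
\]
where $W:=2(M+u)(\varphi_1-\varphi_2)+(M^2-u^2)G_1+M^2G_2$. Since $M+u=\sigma(M-u)$ and $1+2\sigma=\sigma^2$, inequality \beqref{eq:drop} yields
\[
W\geq(M^2-\sigma^2u^2)G_1+\sigma^2M^2G_2=(\sigma M)^2G_2 .
\]
This completes the induction.

Now let $v$ be the projection of $x$ onto $F$. Then $T(v)=v$ and $\varphi(v)=0$. Since $M\geq1$, \beqref{eq:invariant} gives $M\rho(x')^2=2M\varphi(x')+M\|g(x')\|^2\leq d(x)^2$.
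\end{proof}

\section{The accelerated extrapolated algorithm and the complexity theorems}\label{sec:Theorems}
The following algorithm strings the cycles together so that no information about $\kappa$ is needed.

\begin{algorithm}\label{alg:main}\textbf{(The extrapolated method with cycles).}

\noindent\textbf{Input:} A problem, a point $x^0\in X$, and one of the two kinds of cycles from Definition \bref{def:cycles}. Chebyshev cycles may be chosen only if the problem is affine.

\noindent\textbf{Iterative step (an epoch):} Let $y$ be the current point. If $y\in F$, stay at $y$ forever. Otherwise, perform cycles of orders $2,4,8,\ldots$, each starting where the previous one ended, until a cycle ends at a point whose residual is at most $\rho(y)/2$. The next epoch starts from that point.
\end{algorithm}

We denote by $x^k$ the point obtained after $k$ steps in total. The sequence $\{x^k\}_{k=0}^\infty$ satisfies \beqref{eq:EBIP} with equal weights, $\tau_1=1$ and $\tau_2=1/2$. An iteration evaluates each projection once, and only the current point and a few scalars are carried over to the next iteration.

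We can now state the main theorems. The first one assumes no regularity.

\begin{thm}\label{thm:residual}
Let $m\geq3$ and $n\in\N$.
\begin{enumerate}[(i)]
\item For every problem and every $x^0$, some $x\in K_n(x^0)$ satisfies $\rho(x)\leq d(x^0)/\sqrt{2n}$. On the other hand, there are $m$ linear subspaces of a Euclidean space and a point $x^0\notin F$ such that $\rho(x)\geq d(x^0)/(10\sqrt n)$ for all $x\in K_n(x^0)$.
\item For every affine problem and every $x^0$, the Chebyshev cycle of order $n$ ends at a point $x$ with $\rho(x)\leq d(x^0)/(2n+1)$. No method whose output lies in $E_n(x^0)$ guarantees a smaller constant on all affine problems.
\item For every problem and every $x^0$, if $n$ is a power of $2$, then the silver cycle of order $n$ ends at a point $x$ with $\rho(x)\leq d(x^0)/n^{p_0}$, where $p_0:=\frac12\log_2(1+\sqrt2)>0.635$.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bound in Part (i) follows from Lemma \bref{lem:NB} with $s=n$, since $\Delta\leq d(x^0)^2$ and $1+\gamma n\leq2n$. For the lower bound, use Proposition \bref{prop:tree} with $h=n$ and $r=2n/(2n+1)$. Then $d(x^0)=1$, $1/r\leq3/2$ and $r^{2n}\geq1/\mathrm e$. Hence every $x\in K_n(x^0)$ satisfies
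\[
\rho(x)^2\geq\frac{(1-r)(m-1-1/r)}{2m}\,r^{2n}\geq\frac{m-5/2}{2\mathrm e\,m(2n+1)}\geq\frac1{36\mathrm e\,n}>\frac1{100n}.
\]
Part (ii) follows from Propositions \bref{prop:Cheb} and \bref{prop:optimal}, and Part (iii) from Proposition \bref{prop:silver}.
\end{proof}

Let $N(m,\kappa,\varepsilon)$ be the least $n$ with the following property: for every $\kappa$-regular problem with $m$ sets and every $x^0$, some $x\in K_n(x^0)$ satisfies $d(x)\leq\varepsilon d(x^0)$.

\begin{thm}\label{thm:barrier}
There is an absolute constant $C$ such that, for all $m\geq3$, $\kappa\geq35$ and $\varepsilon\in(0,1/2]$,
\[
\Big(\frac{m-2}{2m}\,\kappa-4\Big)\ln\frac1\varepsilon\ \leq\ N(m,\kappa,\varepsilon)\ \leq\ \Big(\frac{m-2}{2m}\,\kappa+C\kappa^{3/4}\Big)\ln\frac1\varepsilon .
\]
The lower bound holds even if only linear subspaces of Euclidean spaces are considered, and the upper bound is achieved by a method whose coefficients depend only on $m$ and $\kappa$. Moreover, if $\kappa\geq336$, then there are a $\kappa$-regular problem of three cones in $\R^3$ and a starting point for which at least $(\kappa/168)\ln(1/\varepsilon)$ rounds without extrapolation are needed, for all such $\varepsilon$.
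\end{thm}

\begin{proof}
Let $q$ and $\Phi$ be as in Proposition \bref{prop:tree}. We have $\Phi(1)=0$ and
\[
\Phi(q^{-1/2})=\frac12-\frac{\sqrt q}m\geq\frac12-\frac{\sqrt2}3>\frac1{35}.
\]
So $\Phi(r)=1/\kappa$ for some $r\in(q^{-1/2},1)$. For this $r$ the problems of Proposition \bref{prop:tree} are $\kappa$-regular. Taking $h$ finite and at least $n$, we see that $n$ rounds do not suffice if $r^n>\varepsilon$. Thus $N(m,\kappa,\varepsilon)\geq\ln(1/\varepsilon)/\ln(1/r)$. Using $\Phi(r)=1/\kappa$ twice, together with $qr-1=m-2-q(1-r)$, we get
\[
\frac1{\ln(1/r)}\geq\frac r{1-r}=\frac{\kappa(qr-1)}{2m}=\frac{m-2}{2m}\,\kappa-\frac{qr}{qr-1}.
\]
Since $qr>\sqrt2$, the last fraction is less than $4$. This proves the lower bound.

For the upper bound, apply Corollary \bref{cor:NB} repeatedly with $s:=\lceil\kappa^{1/4}\rceil$. After $\lceil2(1+B)\ln(1/\varepsilon)\rceil$ repetitions, each of $s+1$ rounds, the error is at most $\varepsilon d(x^0)$. Now
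\[
2(s+1)(1+B)\leq\frac{\gamma\kappa}2+\frac{3\kappa}{2s}+2(s+1)(1+s^2)=\frac{m-2}{2m}\,\kappa+O(\kappa^{3/4}).
\]
The rounding adds at most $s+1$ rounds, which are absorbed in the error term because $\ln(1/\varepsilon)\geq\ln2$.

The last assertion follows from Proposition \bref{prop:cones} and the inequality $-\ln(1-t)\leq2t$ for $t\in[0,1/2]$.
\end{proof}

\begin{rem}\label{rem:factor}
On a $\kappa$-regular affine problem, the nonzero spectrum of the operator $A$ from the proof of Proposition \bref{prop:Cheb} lies in $[1/\kappa,1]$. So a step with the constant parameter $2\kappa/(\kappa+1)$ multiplies the error by at most $(\kappa-1)/(\kappa+1)$, and $\lceil\frac\kappa2\ln(1/\varepsilon)\rceil$ such steps suffice. By Theorem \bref{thm:barrier}, no method without extrapolation improves this worst-case count by more than the asymptotic factor $m/(m-2)$.
\end{rem}

\begin{thm}\label{thm:fast}
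Let $\{x^k\}_{k=0}^\infty$ be generated by Algorithm \bref{alg:main} for a $\kappa$-regular problem, and let $\varepsilon\in(0,1)$. Then the sequence converges strongly to a point of $F$, and $d(x^k)\leq\varepsilon d(x^0)$ in each of the following cases:
\begin{enumerate}[(i)]
\item the problem is affine, Chebyshev cycles are used, and
\[
k\geq8\sqrt\kappa\,\big(3+\log_2(1/\varepsilon)\big);
\]
\item silver cycles are used, and
\[
k\geq12\,\kappa^\vartheta\big(3+\log_2(1/\varepsilon)\big),\qquad\vartheta:=\log_{1+\sqrt2}2<0.787 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Assume that $x^0\notin F$. Let $p:=1$ in Case (i) and $p:=p_0=1/(2\vartheta)$ in Case (ii), and put $\Lambda:=(2\sqrt\kappa)^{1/p}$. Consider an epoch which starts at $y\notin F$. Since $d(x^k)$ is nonincreasing, Propositions \bref{prop:Cheb} and \bref{prop:silver} show that its cycle of order $n$ ends with a residual of at most $d(y)/n^p$. So the epoch ends at the latest with the first order $n\geq a(y)$, where
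\[
a(y):=\big(2d(y)/\rho(y)\big)^{1/p}\in[2,\Lambda].
\]
Hence it has at most $4a(y)\leq4\Lambda$ iterations.

Call an epoch \emph{early} if $\rho(y)>d(x^0)/\sqrt\kappa$. For an early epoch,
\[
a(y)\leq\big(2d(x^0)/\rho(y)\big)^{1/p}\leq\Lambda,
\]
and the middle term at least doubles from one epoch to the next. Thus the early epochs have at most $8\Lambda$ iterations in total. After at most $\lceil\log_2(1/\varepsilon)\rceil$ further epochs, the residual is at most $\varepsilon d(x^0)/\sqrt\kappa$. From then on the error is at most $\varepsilon d(x^0)$. The number of iterations up to that moment is at most $4\Lambda(3+\log_2(1/\varepsilon))$. In Case (i) we have $4\Lambda=8\sqrt\kappa$, and in Case (ii) we have $4\Lambda=4^{1+\vartheta}\kappa^\vartheta<12\kappa^\vartheta$.

In particular, $d(x^k)\to0$. By \beqref{eq:Fejer}, $\|x^l-x^k\|\leq2d(x^k)$ for $l\geq k$. So the sequence is Cauchy, and its limit belongs to $F$.
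\end{proof}

\begin{rem}\label{rem:cutters}
Theorem \bref{thm:fast} does not extend to all the continuous cutters allowed in \cite{CRZ}. Replace every $P_i$ by the firmly nonexpansive operator $S:=\frac12(\Id+U)$, where $U$ is the rotation of $\R^2$ by $2\theta\in(0,\pi)$. Then $\|x-Sx\|=\|x\|\sin\theta$, so the analogue of $\kappa$ is $1/\sin^2\theta$. Since $Sx\perp x-Sx$, every point on the line through $x$ and $Sx$ has norm at least $\sqrt{1-1/\kappa}\,\|x\|$. Hence no choice of the parameters in \beqref{eq:EBIP} improves the order $\kappa$.
\end{rem}

\section{Concluding remarks}\label{sec:Conclusion}
For three or more convex sets, the wider relaxation interval of the extrapolated block-iterative method changes the order of the worst-case complexity, whereas weights, strings and reflections can change only a constant. These are worst-case statements in exact arithmetic, and they do not predict which method is faster on a particular problem.

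Two matters are not settled here. First, for general convex sets we do not claim that the exponent $\vartheta$ is the best possible for \beqref{eq:EBIP}. Adaptive gradient steps, without the restriction in \beqref{eq:EBIP}, can slightly outperform the silver steps \cite{Div}, and Nesterov's momentum method \cite{Nesterov} applied to $\frac12\rho^2$ has a residual of order $1/n$. We do not know whether dynamic weights allow \beqref{eq:EBIP} to reach this order for arbitrary convex sets. Second, the sharp constant in Theorem \bref{thm:barrier} was obtained in spaces of very large dimension, and we have not determined how the barrier for subspaces depends on the dimension.

\end{document}
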